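\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\uC}{\underline{C}}

\title{Dirac controls are never optimal at finite fecundity:\\ the cost and shape of releases for seasonal population replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nadin, Nahmani and Vauchelet determined the cheapest Dirac release that replaces wild mosquitoes by \textit{Wolbachia}-infected ones in a seasonal environment. Their scalar equation is the formal limit, for infinite fecundity, of a system of two populations. We ask whether their release succeeds in that system, and what the best release is there. For every periodic carrying capacity and every viable fecundity $b$, we prove that the system is bistable with a unique periodic saddle, that a cheapest release exists among measures, and that every cheapest release is a bounded function. As $b\to\infty$, the cost of the best Dirac release has an explicit limit, strictly larger than the scalar prediction $C^*$, so the predicted release fails. The value $C^*$ is recovered by releases of duration of order $b^{-1/2}$. The least cost of a short campaign is $C^*+A^*b^{-1/2}+o(b^{-1/2})$, with $A^*$ explicit, and optimal campaigns converge after rescaling to an explicit continuous profile. Under a condition met by the example of these authors, this also holds with no restriction on the duration.

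\paragraph{Keywords:} Time-periodic competitive system, bistability, impulsive control, singular perturbation, population replacement, \textit{Wolbachia}

\paragraph{MSC:} 34H05, 49N25, 34E15, 92D25
\end{abstract}

\section{Introduction and main results}

\subsection{Biological motivation}

Mosquitoes carrying the bacterium \textit{Wolbachia} are poor vectors of dengue. If enough of them are released, the infection takes over the wild population, and one wants to achieve this with as few insects as possible. Let $n_1$ and $n_2$ be the densities of wild and infected mosquitoes, $N=n_1+n_2$ and $p=n_2/N$. We study the model of \cite{APSV}, with a seasonal carrying capacity $K(t)$ as in \cite[Section 4]{NNV}:
\begin{equation}\label{sys}
\begin{cases}
n_1'=F_1(t,n), & F_1:=b\,n_1(1-sp)\bigl(1-N/K(t)\bigr)-d_1n_1,\\[2pt]
n_2'=F_2(t,n)+u,\quad & F_2:=rb\,n_2\bigl(1-N/K(t)\bigr)-d_2n_2.
\end{cases}
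\end{equation}
The birth rates are $b$ and $rb$, the death rates are $d_1$ and $d_2$, the rate of cytoplasmic incompatibility is $s$, and $u$ is the release. Set $\kappa:=K'/K$ and $D(p):=(1-p)(1-sp)+rp$. Letting $b\to\infty$ formally, Nadin, Nahmani and Vauchelet \cite{NNV} obtain
\begin{equation}\label{scalar}
p'=f(t,p)+\frac{u}{K}\,g(p),\qquad
f=\frac{p(1-p)}{D(p)}\bigl[r(d_1+\kappa)-(d_2+\kappa)(1-sp)\bigr],\qquad
g=\frac{(1-p)(1-sp)}{D(p)}.
\end{equation}
They then let the duration of the release tend to $0$, and prove that its least successful size tends to
\begin{equation}\label{Cstar}
C^*:=\min_t\uC(t),\qquad \uC(t):=K(t)\,G\bigl(p^T(t)\bigr),\qquad
G(p):=\int_0^p\frac1g=p+\int_0^p\frac{rx\,\dd x}{(1-x)(1-sx)}.
\end{equation}
Here $p^T$ is the maximal periodic solution in $(0,1)$ of \eqref{scalar} with $u=0$.

Two limits are thus taken in a definite order. A given species, however, has a finite fecundity, whereas a release can be made as brief as one wishes. This suggests the following question.
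\[
\boxed{\begin{gathered}
\text{Does the optimal Dirac release of \eqref{scalar} achieve replacement in \eqref{sys}?}\\
\text{If not, what are the size and the shape of the cheapest release that does?}
\end{gathered}}
\]

Earlier work does not decide this. The reduction to a scalar equation goes back to \cite{SV}. With a control, it is justified in \cite{APSV} for constant $K$ and a release rate bounded independently of $b$, which excludes Dirac masses. The simulations there hint that the two models can have different optimal strategies. The article \cite{ABDP} minimizes the total release for constant $K$ and a bounded rate, analytically for \eqref{scalar} and numerically for \eqref{sys}. Instant releases of infected mosquitoes are optimized in \cite{ABPR}, again after reduction. Finally, simulations of a larger model in \cite{QXH} show that several small releases can outperform a large one.

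We take \eqref{sys} as it stands. In particular, its logistic terms act as a mortality when $N>K$, as they do in the derivation of \eqref{scalar}.

\subsection{System without control}

The following hypotheses hold throughout.

\smallskip
\textbf{(H1)} $K$ is positive, $\mathcal C^1$ and $T$-periodic on $\R$.

\textbf{(H2)} $0<r<1$, $\;0<s\leqslant1$, $\;0<d_1<d_2$ and $1-s<rd_1/d_2$.

\textbf{(H3)} $rb>d_2$.
\smallskip

\noindent We will use the constants
\[
a:=\frac{1-r}{s},\qquad \theta:=\frac1s\Bigl(1-\frac{rd_1}{d_2}\Bigr),\qquad \gamma:=\frac{sa(1-a)}{r},
\qquad\text{so that}\quad 0<\gamma\leqslant a<\theta<1 .
\]
The wild state is $W=(w,0)$, where $w$ is the positive periodic solution of $w'=bw(1-w/K)-d_1w$. Our first result says that no seasonal pattern can create a stable coexistence or a second threshold.

\begin{theorem}\label{thm:bistable}
Let $u=0$. System \eqref{sys} has exactly one $T$-periodic solution $n^T$ with positive components, and it is a hyperbolic saddle. Every positive solution satisfies $p\to0$, or $p\to1$, or $n-n^T\to0$ as $t\to+\infty$. Equation \eqref{scalar} has exactly one $T$-periodic solution $p^T$ in $(0,1)$, and $p^T>a$.
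\end{theorem}

Convergence to some periodic solution is classical for planar competitive systems \cite{dMS,HS}, so the point here is uniqueness. For \eqref{scalar}, uniqueness was known for small $T$ \cite{Contri} and for small $d_2-d_1$ \cite{NNV}. A different seasonal model, with two mosquito species, is classified in \cite{NWXZ}.

\subsection{Optimal control problem}

\begin{definition}
A \emph{release} is a finite nonnegative measure $u$ on $\R$ with compact support. Its \emph{cost} $|u|$ is its mass, and its \emph{duration} is the diameter of its support. We denote by $n^u$ the right-continuous solution of \eqref{sys} that equals $W$ before the release. The release is \emph{sufficient} if $p$ does not tend to $0$ along $n^u$.
\end{definition}

An atom of $u$ makes $n_2$ jump by its mass. A sufficient release gives $p\to1$ after an arbitrarily small addition at its final time (Lemma \ref{lem:order}). The cost of replacement is therefore
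\[
C_b(L):=\inf\bigl\{|u| : u\text{ is sufficient and has duration at most }L\bigr\},\qquad L\in[0,+\infty].
\]
The case $L=0$ is that of a single Dirac mass, and $L=+\infty$ allows every strategy.

\begin{theorem}\label{thm:bounded}
The infimum $C_b(\infty)$ is finite and attained. Every minimizer has a density in $L^\infty(\R)$. In particular, no release containing a Dirac mass is optimal.
\end{theorem}

No bound on the release rate is imposed here: boundedness is a consequence of optimality.

\subsection{Asymptotic cost of a Dirac release}

We now let $b\to\infty$, the other data being fixed. Define, for $n_1,n_2>0$,
\begin{equation}\label{Xi}
\Xi(n):=(1-a)\,n_1^{-a}n_2^{a-\gamma}-a\,n_1^{1-a}n_2^{a-1-\gamma}=N^{-\gamma}\Psi(p),
\end{equation}
where $\Psi(p):=(p-a)\psi(p)$ and $\psi(p):=p^{a-1-\gamma}(1-p)^{-a}$. The function $h\mapsto\Xi(1,h)$ is increasing and tends to $-\infty$ at $0$. Let $H(p)$ be the solution $h$ of $\Xi(1,h)=\Psi(p)$, with $H(p)=+\infty$ if there is none.

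\begin{theorem}\label{thm:dirac}
One has
\[
\lim_{b\to\infty}C_b(0)=C^\dagger:=\inf_t K(t)\,H\bigl(p^T(t)\bigr)\;\geqslant\;\min_t\frac{K(t)\,p^T(t)}{1-p^T(t)}\;>\;C^* .
\]
Hence, for each $C<C^\dagger$ and all large $b$, a Dirac release of mass $C$ fails at every date.
\end{theorem}

\begin{remark}
For the data simulated in \cite{NNV}, $C^\dagger>1.24\,C^*$ (Section \ref{sec:example}). The gap can be infinite. If $s=1$, then $\gamma=a$ and $\Xi(1,h)=1-a-a/h$, so $C^\dagger=+\infty$ when $K$ is constant and $\Psi(\theta)\geqslant 1-a$.
\end{remark}

\subsection{Asymptotic minimization problem}

\paragraph{Heuristics.} A release of duration $L\gg1/b$ pushes $N$ above $K$ by an amount of order $1/(bL)$, and crowding wastes a fraction of the release of the same order. Meanwhile the infection is below its threshold, which wastes a fraction of order $L$. The two losses balance when $L$ is of order $b^{-1/2}$.

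\paragraph{Rigorous result.} The loss below the threshold and the loss by crowding are measured respectively by
\[
U(t,x):=d_2x-\kappa(t)\bigl(G(x)-x\bigr)-\frac{r\bigl(d_1+\kappa(t)\bigr)x}{1-sx},
\qquad
\omega(x):=\frac{r(1-sx^2)}{(1-x)^2(1-sx)^3}.
\]
Note that $U=-f/g-\kappa G$. Let $\mathcal T$ be the set of minimizers of $\uC$.

\begin{proposition}\label{prop:well}
If $t\in\mathcal T$, then $K'(t)\geqslant0$, and $U(t,\cdot)$ is positive on $(0,p^T(t))$ with simple zeros at both ends.
\end{proposition}

For $t\in\mathcal T$, let $X_t:\R\to[0,p^T(t)]$ be the solution of
\begin{equation}\label{profile}
X'=\sqrt{U(t,X)/\omega(X)},\qquad X(0)=a/2 .
\end{equation}
As the zeros of $U(t,\cdot)$ are simple, $X_t$ goes from $0$ to $p^T(t)$ in finite time. Set
\[
v_t:=K(t)\,(G\circ X_t)',\qquad
A(t):=2K(t)\int_0^{p^T(t)}\!\sqrt{\omega(x)U(t,x)}\,\dd x,\qquad A^*:=\min_{\mathcal T}A>0 .
\]
The profile $v_t$ is continuous, has compact support and has integral $C^*$. The next hypothesis is used only where it is mentioned.

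\smallskip
\textbf{(H4)} For all $t$, $\;\kappa(t)\geqslant-d_1$ and $p^T(t)\leqslant1/2$.
\smallskip

\noindent Its first part says that the habitat does not shrink faster than wild mosquitoes die. Its second part can be checked with the explicit bound \eqref{range} below.

\begin{theorem}\label{thm:layer}
There is $L_0>0$ such that the following holds for every $L\in(0,L_0]$. Under (H4), it holds for every $L\in(0,+\infty]$.
\begin{enumerate}[label=(\roman*)]
\item If $t^*\in\mathcal T$ and $\nu>A(t^*)/C^*$, the release with density $(\sqrt b+\nu)\,v_{t^*}\bigl(\sqrt b\,(t-t^*)\bigr)$ gives $p\to1$ for all large $b$.
\item As $b\to\infty$, $\quad C_b(L)=C^*+\dfrac{A^*}{\sqrt b}+o\Bigl(\dfrac1{\sqrt b}\Bigr)$.
\item Along a sequence $b\to\infty$, let $u_b$ be sufficient releases of duration at most $L$ and cost $C_b(L)+o(b^{-1/2})$. Up to an extraction, there are times $t_b$, converging modulo $T$ to some $t^*\in\mathcal T$ with $A(t^*)=A^*$, such that for every bounded continuous $\varphi$,
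\[
\int\varphi\bigl(\sqrt b\,(t-t_b)\bigr)\,u_b(\dd t)\longrightarrow\int\varphi(\tau)\,v_{t^*}(\tau)\,\dd\tau .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since $C_b(L)\to C_b(0)$ as $L\to0$ (Section \ref{sec:ocp}), the two limits do not commute:
\[
\lim_{L\to0}\,\lim_{b\to\infty}C_b(L)=C^*<C^\dagger=\lim_{b\to\infty}\,\lim_{L\to0}C_b(L).
\]
The date and the amount found in \cite{NNV} are thus asymptotically correct for \eqref{sys}, provided that the release is suitably spread. Without (H4), we claim only the upper bound in (ii) for $L>L_0$.
\end{remark}

\subsection{Outline of the article}

Theorem \ref{thm:bistable} is proved in Section \ref{sec:free}, using the fact that births leave $\Xi$ unchanged. Theorem \ref{thm:bounded} is proved in Section \ref{sec:ocp}. Section \ref{sec:asym} contains the proofs of Theorem \ref{thm:dirac}, Proposition \ref{prop:well} and Theorem \ref{thm:layer}. Section \ref{sec:example} applies the results to the example of \cite{NNV}.

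The letters $c$ and $M$ denote positive constants that may change from line to line. They may depend on $b$ in Sections \ref{sec:free} and \ref{sec:ocp}, but not in Section \ref{sec:asym}.

\section{System without control}\label{sec:free}

We work with states such that $n_1>0$ and $n_2\geqslant0$, and write $\partial_i$ for $\partial/\partial n_i$. At every such state,
\begin{equation}\label{compet}
\partial_2F_1=-bn_1\Bigl(\frac{1-s}{K}+\frac{sn_1}{N^2}\Bigr)<0,\qquad \partial_1F_2=-\frac{rbn_2}{K}\leqslant0 .
\end{equation}
So the system is competitive, as noted in \cite{APSV}. Let $\Gamma:=\{z\in\R^2:z_1\leqslant0\leqslant z_2\}$, and write $\tilde n\succeq n$ if $\tilde n-n\in\Gamma$. By the comparison principle, this order is preserved forward in time when the releases satisfy $\tilde u\geqslant u$.

\subsection{A quantity that births leave unchanged}

\begin{lemma}\label{lem:Xi}
One has $\partial_1\Xi<0<\partial_2\Xi$, and $\Psi$ is an increasing diffeomorphism from $(0,1)$ onto $\R$. Along positive solutions of \eqref{sys} with $u=0$,
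\begin{equation}\label{Xidot}
\Xi'=\gamma d_2\,N^{-\gamma}\psi(p)\,(p-\theta).
\end{equation}
The same identity holds for $n=K\cdot(1-p,p)$ when $p\in(0,1)$ solves \eqref{scalar} with $u=0$.
\end{lemma}

\begin{proof}
Differentiate \eqref{Xi}, and use $a(1-a)=\gamma r/s$ and $sa=1-r$:
\[
\dd\Xi=\frac\gamma s\,N^{-\gamma}\psi(p)\Bigl[(1-sp)\frac{\dd n_2}{n_2}-r\,\frac{\dd n_1}{n_1}\Bigr].
\]
This gives the signs, and the claim on $\Psi(p)=\Xi(1-p,p)$. For both kinds of solutions,
\[
n_1'/n_1=(1-sp)\rho-d_1,\qquad n_2'/n_2=r\rho-d_2 ,
\]
with $\rho=b(1-N/K)$ for \eqref{sys} and $\rho=(\kappa+d(p))/D(p)$ for \eqref{scalar}, where $d(p):=d_1(1-p)+d_2p$. The terms in $\rho$ cancel in $\Xi'$, and what remains in the bracket is $rd_1-d_2(1-sp)=sd_2(p-\theta)$.
\end{proof}

On $\{a<p<1\}$ we use the coordinates $\xi:=\log\Xi$ and $\ell:=\log n_2$. They range over $\R^2$, since $\xi+\gamma\ell=\log(p^\gamma\Psi(p))$. The system without control becomes
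\begin{equation}\label{xil}
\xi'=\mu(p):=\gamma d_2\,\frac{p-\theta}{p-a},\qquad \ell'=rb\Bigl(1-\frac NK\Bigr)-d_2 .
\end{equation}
Here $\mu'>0$, and $p$ increases with both $\xi$ and $\ell$. By Lemma \ref{lem:Xi}, $n_1$ decreases with $\xi$ and increases with $\ell$, and so does $N$. The Jacobian matrix of \eqref{xil} therefore has, everywhere, the strict signs
\begin{equation}\label{signs}
\begin{pmatrix}+&+\\+&-\end{pmatrix}.
\end{equation}

\subsection{Bistability, proof of Theorem \ref{thm:bistable}}

We call a state at a given time \emph{winning} if $p\to1$ along the solution without control, \emph{losing} if $p\to0$, and \emph{critical} otherwise.

\begin{proof}[Proof of Theorem \ref{thm:bistable}]
\textbf{Invariant sets.} Choose $\rho_0\in(d_2/r,b)$ and $\Lambda\geqslant1$ with $\Lambda(r\rho_0-d_2)>b$. For small $N$ one has $\rho_0\leqslant b(1-N/K)\leqslant b$, and since $sn_1p\leqslant n_2$,
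\[
F_1+\Lambda F_2\geqslant(\rho_0-d_1)n_1+\bigl(\Lambda(r\rho_0-d_2)-b\bigr)n_2>0 .
\]
So $\Omega:=\{n_1+\Lambda n_2\geqslant\Lambda N_-,\ N\leqslant N_+\}$ is forward invariant for all small $N_->0$ and all $N_+\geqslant\max K$. Every state has a neighborhood contained in such a set, and $N_-\leqslant N\leqslant N_+$ on $\Omega$.

Set $\Xi_-:=\frac12\Psi(\theta)N_+^{-\gamma}$ and $\Xi_+:=2\Psi(\theta)N_-^{-\gamma}$. In $\Omega\cap\{\Xi>\Xi_+\}$ one has $\Psi(p)>2\Psi(\theta)$, hence $\Xi'\geqslant c$ by \eqref{Xidot}. Then $\Xi\to+\infty$ and $p\to1$. Likewise $\Xi<\Xi_-$ leads to $\Xi\to-\infty$ and $p\to0$. It follows that winning and losing are open conditions on the time and the state. It also follows that a critical solution in $\Omega$ stays in
\[
\Omega_*:=\Omega\cap\{\Xi_-\leqslant\Xi\leqslant\Xi_+\},
\]
a compact subset of $\{a<p<1\}$. The open quadrant is connected and contains winning and losing states, so critical solutions exist.

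\textbf{Two critical solutions.} We follow the signs of a difference of solutions, as in \cite{dMS}. Let $z=(z_1,z_2)$ be the difference of two distinct critical solutions, in the coordinates $(\xi,\ell)$. It is bounded and solves $z'=B(t)z$, where $B$ has the signs \eqref{signs} and entries of modulus between $c$ and $M$. If $z_1z_2\geqslant0$ at some time, then $z_1$ and $z_2$ have the same strict sign afterwards and $|z_1|$ grows exponentially, which is impossible. Therefore
\begin{equation}\label{unordered}
z_1z_2<0\quad\text{at all times.}
\end{equation}
Say $z_1>0>z_2$. Then $z_2'\geqslant c|z|$, so $|z|$ is integrable near $+\infty$. As $z'$ is bounded, $z\to0$.

Apply this to a critical solution $n$ and to $n(\cdot+T)$, if they differ. Gr\"onwall's lemma gives $|z(kT)|\leqslant M\int_{kT}^{(k+1)T}|z|$. So $n(kT)$ converges, to the initial value of a positive periodic solution $n^T$. All positive periodic solutions are critical. Hence $n^T$ is unique, and every critical solution approaches it.

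\textbf{Saddle property.} Let $B$ be the Jacobian matrix of \eqref{xil} along $n^T$. The monodromy matrix has positive entries, and its first diagonal entry is at least $\exp\int_0^TB_{11}$. Its Perron eigenvalue thus exceeds $\exp\int_0^TB_{11}>1$. By Liouville's formula, the other eigenvalue lies between $0$ and $\exp\int_0^TB_{22}<1$.

\textbf{The scalar equation.} Along a periodic solution of \eqref{scalar} in $(0,1)$, \eqref{Xidot} gives $p=\theta$ where $\Xi$ is minimal. So $\Xi>0$ and $p>a$ at all times, and $\xi'=\mu\bigl(\Psi^{-1}(K^\gamma e^\xi)\bigr)$. This right-hand side is strictly increasing in $\xi$, so there is at most one periodic solution. The interval $\Psi(\theta)(\max K)^{-\gamma}\leqslant e^\xi\leqslant\Psi(\theta)(\min K)^{-\gamma}$ is invariant backward in time, so it contains one. In particular,
\begin{equation}\label{range}
\Bigl(\frac{\min K}{\max K}\Bigr)^{\gamma}\leqslant\frac{\Psi(p^T(t))}{\Psi(\theta)}\leqslant\Bigl(\frac{\max K}{\min K}\Bigr)^{\gamma}
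\end{equation}
for all $t$.
\end{proof}

\begin{lemma}\label{lem:order}
\begin{enumerate}[label=(\roman*)]
\item If $n$ is not losing at time $t$, then every state $\tilde n\succeq n$ with $\tilde n\neq n$ is winning at time $t$.
\item The solution $W$ is linearly exponentially stable, and every losing solution approaches it.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By comparison, $\tilde n$ is not losing, and it is winning if $n$ is. Lemma \ref{lem:Xi} and \eqref{unordered} show that the two states cannot both be critical.

(ii) The linearization at $W$ is triangular. Since $b(1-w/K)$ has mean $d_1$, its diagonal entries have means $d_1-b<0$ and $rd_1-d_2<0$. Moreover, $1/N$ solves the linear equation $(1/N)'=-(bD(p)-d(p))/N+bD(p)/K$. If $p\to0$, its coefficients approach those of the stable equation satisfied by $1/w$, so $N-w\to0$.
\end{proof}

\section{Optimal control problem}\label{sec:ocp}

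Let $e_2=(0,1)$. Suppose that releases $u_k$ supported in a common compact interval converge weakly to $u$. Gr\"onwall's lemma, applied to $n^u(t)-u((-\infty,t])e_2$, gives $n^{u_k}(t)\to n^u(t)$ at all later times. Since losing is an open condition, \emph{a weak limit of sufficient releases is sufficient}. After translating by multiples of $T$, this shows in particular that $C_b(L)\to C_b(0)$ as $L\to0$.

Sufficient releases exist. Indeed, under a large constant release rate, $N$ stays bounded and eventually exceeds $\max K$. Then $n_1'\leqslant-d_1n_1$, so $p\to1$, and one may stop once $\Xi>\Xi_+$.

\subsection{Optimality condition}

Let $\Phi(t,t')$ be the resolvent of $z'=D_nF(t,n^u(t))z$. By \eqref{compet}, for $t>t'$ it preserves the self-dual cone $\Gamma$ and maps $e_2$ into its interior.

\begin{lemma}\label{lem:adjoint}
Let $u$ have least cost among the sufficient releases supported in $I=[\tau_0,\tau_1]$, where $\tau_0<\tau_1$. There is a solution $\lambda:I\to\Gamma$ of $\lambda'=-D_nF(t,n^u)^{\top}\lambda$ such that $\lambda_2\leqslant1$ on $I$ and $\lambda_2=1$ on the support of $u$.
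\end{lemma}

\begin{proof}
For a release $v$ supported in $I$, the derivative of $n^{u+h(v-u)}(\tau_1)$ at $h=0^+$ is $z_v:=\int\Phi(\tau_1,t)e_2\,(v-u)(\dd t)$. The points $(z_v,|u|-|v|)$ form a convex set containing $0$. This set does not meet $\operatorname{int}\Gamma\times(0,+\infty)$, for otherwise $u+h(v-u)$ would be sufficient and cheaper for small $h$. By separation, there is a nonzero $(\bar\lambda,\lambda_0)\in\Gamma\times[0,+\infty)$ such that $\lambda(t):=\Phi(\tau_1,t)^{\top}\bar\lambda$ satisfies
\[
\int(\lambda_2-\lambda_0)\,\dd(v-u)\leqslant0\quad\text{for all }v.
\]
Thus $\lambda_2\leqslant\lambda_0$, with equality on the support of $u$. If $\lambda_0=0$, then $\bar\lambda\neq0$ and $\lambda_2(\tau_0)=\bar\lambda\cdot\Phi(\tau_1,\tau_0)e_2>0$, a contradiction. So we may take $\lambda_0=1$.
\end{proof}

\subsection{Existence and boundedness of minimizers, proof of Theorem \ref{thm:bounded}}

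\begin{proof}[Proof of Theorem \ref{thm:bounded}]
For large $k$, weak compactness gives a sufficient release $u_k$ of least cost among those supported in $[-k,k]$, and $|u_k|\to C_b(\infty)$. Let $[\alpha_k,\beta_k]$ be the convex hull of its support. If $\beta_k-\alpha_k$ is bounded along a subsequence, a weak limit of translates of $u_k$ is a minimizer. Assume that $\beta_k-\alpha_k\to\infty$; we will reach a contradiction.

Since $N\leqslant\max K+|u_k|$, the trajectories lie in a common set $\Omega$. They never visit a winning state, for otherwise $(1-h)u_k$ would be sufficient for small $h>0$. Hence $\Xi\leqslant\Xi_+$, so they stay in a common compact subset of $\{n_1>0\}$, and $n^{u_k}(\beta_k)$ is critical. By \eqref{compet}, both components of $\Phi(t,t-1)e_2$ are then bounded away from $0$. The function $\lambda$ of Lemma \ref{lem:adjoint} satisfies $1\geqslant\lambda_2(t-1)=\lambda(t)\cdot\Phi(t,t-1)e_2$, so $|\lambda|\leqslant M$ on $[\alpha_k+1,\beta_k]$, uniformly in $k$.

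\textbf{Both ends carry mass.} We claim that there are $S,m>0$ such that, for large $k$,
\begin{equation}\label{ends}
u_k([\alpha_k,\alpha_k+S])\geqslant2m,\qquad u_k([\beta_k-S,\beta_k])\geqslant2m .
\end{equation}
For any fixed $S\geqslant1$ and large $k$, the equalities $\lambda_2(\alpha_k)=\lambda_2(\beta_k)=1$ give
\begin{equation}\label{res}
1\leqslant M\,\|\Phi(\alpha_k+S,\alpha_k)\|,\qquad 1\geqslant\lambda_2(\beta_k-S)\geqslant\Phi_{22}(\beta_k,\beta_k-S).
\end{equation}
Along $W$, one has $M\|\Phi(t+S,t)\|\leqslant1/2$ for large $S$, by Lemma \ref{lem:order}. Along a critical solution in $\Omega_*$, write the tangent vector $\Phi(\cdot,t)e_2$ as $z$ in the coordinates $(\xi,\ell)$. Initially $z_1\geqslant c$ and $z_2>0$. By \eqref{signs}, $z_1$ grows exponentially and $z_2'\geqslant cz_1-Mz_2$. So $\Phi_{22}(t+S,t)\geqslant2$ for large $S$, uniformly over these solutions and over $t$.

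Fix such an $S$. Suppose that one of the masses in \eqref{ends} tends to $0$ along a subsequence. After translation and extraction, the trajectories on the corresponding interval converge to a solution without control. It is $W$ in the first case. In the second case it is critical, since its final state is a limit of critical states. Either conclusion contradicts \eqref{res}. This proves \eqref{ends}.

\textbf{One end can be removed.} As $|u_k|$ is bounded, $(\alpha_k+S,\beta_k-S)$ contains intervals whose lengths tend to infinity and whose masses tend to $0$. Translating by multiples of $T$, we may assume that they start at $0$, and that $n^{u_k}(0)\to\bar n$.

Suppose that $\bar n$ is not losing. Then $\bar n+me_2$ is winning, and so is $n^{u_k}(0)+me_2$ for large $k$. Replacing the part of $u_k$ in $(0,+\infty)$ by $m\delta_0$ gives a sufficient release, which is cheaper by \eqref{ends}.

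Suppose that $\bar n$ is losing. The state $\hat n:=n^{m\delta_0}(T)$ satisfies $\hat n-W(0)\in\operatorname{int}\Gamma$. By Lemma \ref{lem:order}, there is an integer $j\geqslant1$ such that $\hat n\succeq n^{u_k}(jT)$ for large $k$. Replacing the part of $u_k$ in $(-\infty,jT]$ by $m\delta_{(j-1)T}$ again gives a sufficient and cheaper release.

Both competitors are supported in $[\alpha_k,\beta_k]$, which contradicts the choice of $u_k$. So a minimizer exists.

\textbf{Minimizers are bounded.} Let $u$ be any minimizer. Apply Lemma \ref{lem:adjoint} on an interval containing its support in its interior. Then $\lambda_2'(t)=\Theta(t,n_2(t))$, where
\[
\Theta(t,z):=-\lambda(t)\cdot\partial_2F\bigl(t,n_1(t),z\bigr)
\]
is Lipschitz in $t$, uniformly for bounded $z\geqslant0$. If $t$ is in the support, then $\lambda_2(t)=1$ and $\lambda_1(t)\leqslant0$, so
\begin{equation}\label{convex}
\partial_z\Theta(t,z)=-\lambda_1(t)\,\frac{2bs\,n_1^2}{(n_1+z)^3}+\frac{2rb}{K(t)}\geqslant c .
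\end{equation}
Moreover $\lambda_2$ is maximal at $t$, so its one-sided derivatives satisfy $\Theta(t,n_2(t^-))\geqslant0\geqslant\Theta(t,n_2(t))$. Since $n_2(t^-)\leqslant n_2(t)$, \eqref{convex} forces $n_2(t^-)=n_2(t)$ and $\Theta(t,n_2(t))=0$. Thus $u$ has no atom. For $t<t'$ in the support, \eqref{convex} now gives $|n_2(t')-n_2(t)|\leqslant M(t'-t)$, and therefore
\[
u([t,t'])=n_2(t')-n_2(t)-\int_t^{t'}F_2\leqslant M(t'-t).
\]
Taking for $t,t'$ the extreme points of the support in a given compact interval shows that $u\leqslant M\,\dd t$.
\end{proof}

\section{Asymptotic problems for large fecundity}\label{sec:asym}

Set $x:=1-n_1/K$ and $y:=N/K-1$, so that $y$ measures crowding. Then $x$ is continuous, $n_2=K(x+y)$ and $p=x+(1-p)y$. System \eqref{sys} reads
\begin{align}
x'&=(1-x)\bigl[d_1+\kappa+b(1-sp)y\bigr],\label{xeq}\\
y'&=-(1+y)\bigl[bD(p)y+d(p)+\kappa\bigr]+u/K.\label{yeq}
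\end{align}
Throughout this section, $\eps:=b^{-3/4}$. The formulas defining $G$ and $U$ are also used for small negative $x$.

\subsection{Relaxation and threshold}

\begin{lemma}\label{lem:relax}
There are $c_0,c_1>0$ with the following properties. Fix $R>0$, let $b$ be large, and let $u$ be a release of cost at most $R$ supported in $(-\infty,t_1]$.
\begin{enumerate}[label=(\roman*)]
\item At all times, $x\geqslant-c_0/b$ and
\[
-\frac{c_0}b\leqslant y(t)\leqslant\frac{c_0}b+M\int_{(-\infty,t]}e^{-cb(t-t')}\,u(\dd t').
\]
In particular, $|y|\leqslant2c_0/b$ before the release and on $[t_1+\eps,+\infty)$.
\item Let $t_2\geqslant t_1+\eps$. If $p(t_2)\geqslant p^T(t_2)+c_1/b$, then $p\to1$. If $p(t_2)\leqslant p^T(t_2)-c_1/b$, then $p\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $D_0:=\min_{[0,1]}D>0$ and $c_0:=2(d_2+\|\kappa\|_\infty)/D_0$. When $|y|\geqslant c_0/b$, the bracket in \eqref{yeq} has the sign of $y$ and modulus at least $bD_0|y|/2$. Looking at the extrema of the periodic function $w/K$, we get $|w/K-1|\leqslant c_0/b$. The bounds on $y$ then follow from \eqref{yeq}. The bound on $x$ follows from $n_1\leqslant w$.

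(ii) If $p(t_2)\leqslant a$, the state is losing by the proof of Theorem \ref{thm:bistable}. Otherwise set $\Delta:=\xi-\log\bigl(K^{-\gamma}\Psi(p^T)\bigr)$. For $t\geqslant t_2$, as long as $p>a$, Lemma \ref{lem:Xi} gives
\[
\Delta'=\mu(p)-\mu(p^T),\qquad \log\Psi(p)-\log\Psi(p^T)=\Delta+\gamma\log(1+y),
\]
and $|\gamma\log(1+y)|\leqslant3c_0/b$. The range of $p^T$ is compact in $(a,1)$, where $(\log\Psi)'>0$. So, for $c_1$ large enough, the two assumptions imply $\Delta(t_2)\geqslant4c_0/b$ and $\Delta(t_2)\leqslant-4c_0/b$ respectively. In both cases $|\Delta|$ then increases at a rate bounded below in time. Hence $\Xi$ eventually exceeds $\Xi_+$ in the first case, and falls below $\Xi_-$ in the second.
\end{proof}

\subsection{Cost of a Dirac release, proof of Theorem \ref{thm:dirac}}

\begin{proof}[Proof of Theorem \ref{thm:dirac}]
Fix $h>0$, let $t_b\to t$, and release the mass $hK(t_b)$ at time $t_b$. Just after the release, $\Xi=K(t_b)^{-\gamma}\Xi(1,h)+O(1/b)$. By Lemma \ref{lem:relax}, $N$ stays between two positive constants. Since $\psi\leqslant M(1+|\Psi|)$, \eqref{Xidot} gives $|\Xi'|\leqslant M(1+|\Xi|)$. So $\Xi$ varies by $O(\eps)$ on $[t_b,t_b+\eps]$, and at the end of this interval $N/K=1+O(1/b)$. Therefore
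\[
\Psi\bigl(p(t_b+\eps)\bigr)\longrightarrow\Xi(1,h).
\]
By Lemma \ref{lem:relax}(ii), for large $b$ the release succeeds if $h>H(p^T(t))$ and fails if $h<H(p^T(t))$.

The first case gives $\limsup C_b(0)\leqslant C^\dagger$. Conversely, suppose that $C_b(0)<C$ along a sequence, with release dates $t_b\in[0,T]$ converging to $t$. By comparison, any $h>C/K(t)$ gives sufficient releases for large $b$, so $h\geqslant H(p^T(t))$. Hence $C\geqslant C^\dagger$, and $C_b(0)\to C^\dagger$.

For $p>a$ one has $\Xi\bigl(1,\frac p{1-p}\bigr)=(1-p)^\gamma\Psi(p)<\Psi(p)$, so $H(p)>\frac p{1-p}$. Finally $G'(p)\leqslant1+\frac{p}{(1-p)^2}<\frac1{(1-p)^2}$ on $(0,1)$, so $G(p)<\frac p{1-p}$.
\end{proof}

\subsection{Loss below the threshold, proof of Proposition \ref{prop:well}}

Since $U=-f/g-\kappa G$, one has
\begin{equation}\label{Cprime}
\uC'(t)=-K(t)\,U\bigl(t,p^T(t)\bigr).
\end{equation}
Also $G''>0$ on $[0,1)$, so $G(x)/x$ is at least $1$ and has a positive derivative there.

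\begin{proof}[Proof of Proposition \ref{prop:well}]
Let $t\in\mathcal T$ and $p^*:=p^T(t)$. Suppose that $p^*>\theta$. The function $\mu(p^T)$ has zero mean, so there is a first time $t'>t$ with $p^T(t')=\theta$. By \eqref{Xidot}, $K^{-\gamma}\Psi(p^T)$ increases on $[t,t']$. As $0<\Psi(\theta)<\Psi(p^*)$, this gives $K(t')<K(t)$. Then $\uC(t')<\uC(t)$, a contradiction. So $p^*\leqslant\theta$.

By \eqref{Cprime}, $U(t,p^*)=0$, that is,
\[
\kappa(t)\Bigl[\frac{G(p^*)}{p^*}-1+\frac r{1-sp^*}\Bigr]=d_2-\frac{rd_1}{1-sp^*}\geqslant0 .
\]
Hence $\kappa(t)\geqslant0$. The function $U(t,x)/x$ then has a negative derivative on $[0,1)$, and it vanishes at $p^*$.
\end{proof}

To compare different dates, we introduce
\[
V(t,x):=U(t,x)-\frac{G(x)}{G(p^T(t))}\,U\bigl(t,p^T(t)\bigr).
\]
It vanishes at $x=0$ and $x=p^T(t)$, so $V/\bigl(x(p^T-x)\bigr)$ extends to a continuous function of $(t,x)$. We call $t$ \emph{regular} if this quotient is positive on $[0,p^T(t)]$. Regular times form an open periodic set. It contains $\mathcal T$, where $V=U$, by Proposition \ref{prop:well}.

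\begin{lemma}\label{lem:regular}
Under (H4), every time is regular.
\end{lemma}

\begin{proof}
One has $V=G(x)\bigl[\chi(t,p^T)-\chi(t,x)\bigr]$, where
\[
\chi:=\frac f{gG}=(d_1+\kappa)\,q(x)-(d_2-d_1)\frac x{G(x)},\qquad q(x):=\frac x{G(x)}\cdot\frac{s(x-a)}{1-sx}.
\]
It suffices to show that $q'\geqslant0$ on $[0,1/2]$, since then $\partial_x\chi>0$ there. On $[0,a]$, $-q$ is a product of two nonnegative decreasing functions. For $a<x\leqslant1/2$, one has $G'/G\leqslant G'/x\leqslant 1/x+2/(1-sx)$, so
\[
\frac{q'}q=\frac1x-\frac{G'}G+\frac1{x-a}+\frac s{1-sx}\geqslant2-\frac{2-s}{1-sx}\geqslant0 .\qedhere
\]
\end{proof}

\subsection{Optimal cost and profile, proof of Theorem \ref{thm:layer}}

The proof rests on an exact formula for the cost. The control is absorbed into a state variable, in the spirit of Goh's transformation \cite{Goh}.

\begin{lemma}\label{lem:balance}
Set $Z:=K\,(G(x)+y)$ and $Q:=r(1-sxp)/(1-sx)$. For every release, as measures,
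\begin{equation}\label{balance}
u=\dd Z+K\bigl[\,U(t,x)+d_2y+bQy^2\,\bigr]\dd t .
\end{equation}
\end{lemma}

\begin{proof}
Write $Z=n_2+K(G(x)-x)$. First, $n_2'=u-K(x+y)(d_2+rby)$. Next, \eqref{xeq} and the identity $1-sp=1-sx-s(1-p)y$ give
\[
\bigl(G(x)-x\bigr)'=\frac{r(d_1+\kappa)x}{1-sx}+rbxy-\frac{rbs\,x(1-p)}{1-sx}\,y^2 .
\]
The two terms $Krbxy$ cancel in $Z'$, and the others give \eqref{balance}.
\end{proof}

For large $b$ one has $Q\geqslant r/2$, and $Q$ is bounded while $x$ stays away from $1$. By \eqref{xeq}, $bQy^2$ behaves like $\omega(x)x'^2/b$. The loss in \eqref{balance} is thus close to a phase transition energy, and we will bound it by completing the square, as in Modica and Mortola \cite{MM}.

\begin{proof}[Proof of Theorem \ref{thm:layer}]
\textbf{Upper bound.} Let $u$ be the release in (i). Write $X=X_{t^*}$ and $v=v_{t^*}$, and let $[\tau_0,\tau_1]$ be the support of $v$. We use the time $\tau=\sqrt b\,(t-t^*)\in[\tau_0,\tau_1+1]$.

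By Lemma \ref{lem:relax}, $Y_b:=\sqrt b\,y$ is bounded. At $\tau_0$ one has $x=-y=O(1/b)$ and $Z=O(b^{-2})$. As long as $x\leqslant(1+p^T(t^*))/2$, the bracket in \eqref{balance} is bounded, so $Z=K(t^*)G(X)+O(b^{-1/2})$. Hence this constraint is never reached, and $x$ and $p$ both equal $X+O(b^{-1/2})$. Equation \eqref{yeq} becomes
\[
\frac{\dd Y_b}{\dd\tau}=-\sqrt b\,D(X)\,(Y_b-Y)+O(1),\qquad Y:=\frac{v}{K(t^*)D(X)}=\frac{X'}{(1-X)(1-sX)} .
\]
Since $Y$ is continuous and $Y_b(\tau_0)\to0=Y(\tau_0)$, variation of constants gives $Y_b\to Y$ uniformly. Thus $bQy^2\to\omega(X)X'^2$ uniformly. By \eqref{profile}, $K(t^*)\int\bigl[U(t^*,X)+\omega(X)X'^2\bigr]\dd\tau=A(t^*)$. So, at $t_2:=t^*+(\tau_1+1)/\sqrt b$, \eqref{balance} gives
\[
Z(t_2)=C^*+\frac{\nu C^*-A(t^*)+o(1)}{\sqrt b}.
\]
On the other hand, $\uC(t_2)=C^*+o(b^{-1/2})$ and $y(t_2)=O(1/b)$. Hence $p(t_2)\geqslant p^T(t_2)+c/\sqrt b$, and Lemma \ref{lem:relax} gives $p\to1$. This proves (i) and the upper bound in (ii), for every $L>0$.

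\textbf{The transition interval.} Along a sequence $b\to\infty$, let now $u=u_b$ be sufficient releases of duration at most $L$, with $|u|\leqslant C^*+(A^*+1)/\sqrt b$. Set
\[
\zeta:=\frac Z{\uC}=\frac{G(x)+y}{G(p^T)} .
\]
By \eqref{balance} and \eqref{Cprime},
\begin{equation}\label{zeta}
\frac u{\uC}=\dd\zeta+\frac{V(t,x)+bQy^2+O(|y|)}{G(p^T)}\,\dd t .
\end{equation}
Let $t_+$ be the first time at which $x=p^T-\eps$. By Lemma \ref{lem:relax}, it exists and comes at most $\eps$ after the end of the release. Let $t_-:=\sup\{t<t_+:\zeta(t)\leqslant\eps\}$. Since $\zeta=O(b^{-2})$ before the release, $J:=[t_-,t_+]$ has length at most $L+\eps$. The jumps of $\zeta$ are upward and $y\geqslant-c_0/b$, so
\begin{equation}\label{J}
\int_J\dd\zeta\geqslant1-M\eps,\qquad x(t_-)\leqslant M\eps,\qquad -c_0/b\leqslant x\leqslant p^T-\eps\ \text{ on }J .
\end{equation}

We claim that $J$ lies in a closed periodic set of regular times, independent of $b$. Under (H4), this is Lemma \ref{lem:regular}. In general, the numerator in \eqref{zeta} is at least $-M$ on $J$, so $|u|\geqslant\bigl(1-M(L+\eps)\bigr)\min_J\uC$. As $\uC$ is Lipschitz, $\uC\leqslant C^*+ML+o(1)$ on $J$, with $M$ independent of $L$. The regular times form a neighborhood of $\mathcal T$, so the claim holds for $L\leqslant L_0$ if $L_0$ is small enough.

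\textbf{Energy bound.} By the claim, $V(t,x)\geqslant c\,x(p^T-x)$ on $J$ wherever $x\geqslant0$. Where $x<0$, one has $|V|\leqslant M|x|\leqslant M|y|$, because $x+y\geqslant0$. So we may replace $V$ by its positive part $V_+$ in \eqref{zeta} on $J$.

In the interior of $J$ one has $\zeta>\eps$, so $x\geqslant c\eps$ or $y\geqslant c\eps$. In the first case $V\geqslant c\eps$ by \eqref{J}, and $V+bQy^2\geqslant c\sqrt{b\eps}\,|y|$. In the second case $bQy^2\geqslant cb\eps|y|$. In both cases $|y|\leqslant Mb^{-1/8}(V_++bQy^2)$. Integrating \eqref{zeta} over $J$ yields
\begin{equation}\label{energy}
\frac{|u|}{C^*}\geqslant1-M\eps+\bigl(1-Mb^{-1/8}\bigr)E_b,\qquad E_b:=\int_J\frac{V_++bQy^2}{G(p^T)}\,\dd t .
\end{equation}
In particular $\sqrt b\,E_b$ is bounded. No bound on the length of $J$ enters this estimate.

\textbf{Compactness.} Choose $t_b\in J$ with $x(t_b)=a/2$. After translation by multiples of $T$ and extraction, $t_b$ converges to a regular time $\bar t$. On $J_b:=\sqrt b\,(J-t_b)$, set
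\[
X_b(\tau):=x\bigl(t_b+\tau/\sqrt b\bigr),\qquad Y_b(\tau):=\sqrt b\,y\bigl(t_b+\tau/\sqrt b\bigr).
\]
Extend $X_b$ continuously by constants, and $Y_b$ by $0$. By \eqref{energy}, $Y_b$ is bounded in $L^2(\R)$. On $J_b$ one has $|p-X_b|\leqslant|Y_b|/\sqrt b$ and, by \eqref{xeq},
\[
X_b'=(1-X_b)(1-sp)Y_b+O(b^{-1/2}).
\]
After extraction, $Y_b\rightharpoonup Y$ in $L^2$ and $X_b\to X$ locally uniformly, with
\[
X'=(1-X)(1-sX)Y,\qquad X(0)=a/2,\qquad 0\leqslant X\leqslant p^T(\bar t).
\]
We may also assume that the endpoints of $J_b$ converge to those of an open interval $J_\infty$, possibly unbounded. By the choice of $t_\pm$, $X$ equals $0$ at a finite left endpoint and $p^T(\bar t)$ at a finite right endpoint. In particular $0\in J_\infty$.

On compact subsets of $J_\infty$, $Q$ is bounded and converges in measure to $r(1-sX^2)/(1-sX)$. Weak lower semicontinuity then gives
\begin{equation}\label{lsc}
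\liminf\sqrt b\,E_b\geqslant\frac1{G(p^T(\bar t))}\int_{J_\infty}\bigl[V(\bar t,X)+\omega(X)X'^2\bigr]\dd\tau .
\end{equation}

\textbf{Identification of the limit.} Let $\hat u_b$ be the image of $u_b$ under $t\mapsto\sqrt b\,(t-t_b)$. On $J_b$, the last term of \eqref{balance} is $O(b^{-1/2})(1+Y_b^2)\,\dd\tau$. Also $Z\to K(\bar t)G(X)$ in $L^2_{\mathrm{loc}}(J_\infty)$. Hence
\[
\hat u_b\longrightarrow K(\bar t)\,(G\circ X)'\quad\text{in the sense of distributions on }J_\infty .
\]
Since $\hat u_b\geqslant0$, the function $X$ is nondecreasing. At an infinite endpoint of $J_\infty$, its limit is a zero of $V(\bar t,\cdot)$, by \eqref{lsc}. As $\bar t$ is regular, $X$ therefore goes from $0$ to $p^T(\bar t)$ in all cases.

The limit measure thus has mass $\uC(\bar t)$, and $\uC(\bar t)\leqslant\liminf|u_b|\leqslant\limsup|u_b|\leqslant C^*$. So $\bar t\in\mathcal T$ and no mass is lost, which implies convergence of $\hat u_b$ against all bounded continuous functions on $\R$. Finally $V(\bar t,\cdot)=U(\bar t,\cdot)$ and $\sqrt b\,\eps\to0$, so \eqref{energy} and \eqref{lsc} give
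\[
\liminf\sqrt b\,\bigl(|u_b|-C^*\bigr)\geqslant A(\bar t)+K(\bar t)\int_{J_\infty}\Bigl(\sqrt{\omega(X)}\,X'-\sqrt{U(\bar t,X)}\Bigr)^2\dd\tau\geqslant A^* .
\]
This applies along a subsequence of any sequence, which completes (ii). For the releases in (iii), both inequalities are equalities. Then $A(\bar t)=A^*$ and $X$ solves \eqref{profile}, so $X=X_{\bar t}$.
\end{proof}

\section{Application to a sinusoidal carrying capacity}\label{sec:example}

The simulations of \cite{NNV} use
\[
r=0.75,\qquad s=0.9,\qquad d_1=0.27,\qquad d_2=0.3,\qquad K(t)=0.06+0.02\cos(\pi t/6).
\]
Then $a=5/18$, $\theta=13/36$, $\gamma=13/54$ and $\max K/\min K=3$.

First, $|\kappa|\leqslant\pi/12<d_1$. Next, $\Psi(\theta)\approx0.252$, so \eqref{range} gives $0.19<\Psi(p^T)<0.33$. Since $\Psi(1/3)<0.18$ and $\Psi(1/2)>0.52$, we get $1/3<p^T<1/2$. Hypothesis (H4) therefore holds.

On $(0,1/2]$, the function $(1-p)^2G'(p)=(1-p)^2+rp(1-p)/(1-sp)$ has derivative at most $r-2(1-p)<0$. It is the ratio of the derivatives of $G(p)$ and $p/(1-p)$, which both vanish at $0$. Hence $p/\bigl((1-p)G(p)\bigr)$ is increasing there. Moreover
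\[
G(p)=p+\frac r{1-s}\Bigl[\frac1s\log(1-sp)-\log(1-p)\Bigr],\qquad G(1/3)<0.4021 .
\]
Theorem \ref{thm:dirac} now gives
\[
C^\dagger\geqslant\frac{C^*}{2\,G(1/3)}>1.24\,C^* .
\]
For these data and large $b$, an instant release needs at least $24\,\%$ more mosquitoes than the scalar equation predicts. By Theorem \ref{thm:layer} with $L=+\infty$, the cheapest of all releases needs only $A^*/\sqrt b+o(1/\sqrt b)$ more than $C^*$, and its rescaled shape converges, up to an extraction, to the profile given by \eqref{profile}.

\begin{thebibliography}{99}
\bibitem{ABDP} L. Almeida, J. Bellver Arnau, M. Duprez and Y. Privat, Minimal cost-time strategies for mosquito population replacement, in \emph{Optimization and Control for Partial Differential Equations}, De Gruyter, 2022, 73--90.
\bibitem{ABPR} L. Almeida, J. Bellver Arnau, Y. Privat and C. Rebelo, Vector-borne disease outbreak control via instant releases, \emph{J. Math. Biol.} 89 (2024), article 63.
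\bibitem{APSV} L. Almeida, Y. Privat, M. Strugarek and N. Vauchelet, Optimal releases for population replacement strategies: application to \textit{Wolbachia}, \emph{SIAM J. Math. Anal.} 51 (2019), 3170--3194.
\bibitem{Contri} B. Contri, Pulsating fronts for bistable on average reaction-diffusion equations in a time periodic environment, \emph{J. Math. Anal. Appl.} 437 (2016), 90--132.
\bibitem{dMS} P. de Mottoni and A. Schiaffino, Competition systems with periodic coefficients: a geometric approach, \emph{J. Math. Biol.} 11 (1981), 319--335.
\bibitem{Goh} B. S. Goh, The second variation for the singular Bolza problem, \emph{SIAM J. Control} 4 (1966), 309--325.
\bibitem{HS} J. K. Hale and A. S. Somolinos, Competition for fluctuating nutrient, \emph{J. Math. Biol.} 18 (1983), 255--280.
\bibitem{MM} L. Modica and S. Mortola, Un esempio di $\Gamma^-$-convergenza, \emph{Boll. Un. Mat. Ital. B} (5) 14 (1977), 285--299.
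\bibitem{NNV} G. Nadin, D. Nahmani and N. Vauchelet, Optimal Dirac controls for time-periodic bistable ODEs, application to population replacement, arXiv:2601.08630, 2026.
\bibitem{NWXZ} L. Niu, Y. Wang, X. Xie and B. Zheng, Bistable dynamics and complete classifications of a seasonal competition model between \textit{Aedes aegypti} and \textit{Aedes albopictus}, arXiv:2610.29233, 2026.
\bibitem{QXH} Z. Qu, L. Xue and J. M. Hyman, Modeling the transmission of \textit{Wolbachia} in mosquitoes for controlling mosquito-borne diseases, \emph{SIAM J. Appl. Math.} 78 (2018), 826--852.
\bibitem{SV} M. Strugarek and N. Vauchelet, Reduction to a single closed equation for 2-by-2 reaction-diffusion systems of Lotka--Volterra type, \emph{SIAM J. Appl. Math.} 76 (2016), 2060--2080.
\end{thebibliography}

\end{document}
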